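\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\CE}{\mathcal{E}}
\newcommand{\CF}{\mathcal{F}}
\newcommand{\CP}{\mathcal{P}}
\newcommand{\CV}{\mathcal{V}}
\newcommand{\dt}{\Delta t}
\newcommand{\emp}[1]{\widehat\rho_{#1}}
\newcommand{\pair}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}

\title{\bfseries A Direct Proof of Strong Global Convergence\\
for the Consensus-Based Optimization Algorithm}
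\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Consensus-based optimization (CBO) minimizes a nonconvex function by letting noisy
particles drift towards a weighted average of their positions. Bonandin, Riedl and
Veneruso bounded the mean square distance between the iterates of the time-discrete
algorithm and the global minimizer in terms of the step size $\dt$, the number of
particles $N$ and an exponentially decaying term. Their proof couples the algorithm to
its mean-field limit and then invokes the convergence theory of that limit. We give a
short, self-contained proof that needs neither step. It follows two averages over the
particles, one of the squared distance to the minimizer and one of a cosine bump, and
closes with a discrete Gr\"onwall inequality. No stochastic calculus and no stability
estimate for the consensus point are used, and one computation covers isotropic and
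anisotropic noise. The argument also removes the local Lipschitz hypothesis on the
objective, gives the term $N^{-1}$ under four moments, and, for objectives of quadratic
growth, yields constants that do not depend on the weight parameter $\alpha$.
\end{abstract}

{\noindent\small\textbf{Keywords:} global optimization, consensus-based optimization,
mean square convergence, interacting particles, Laplace principle}

\smallskip
{\noindent\small\textbf{AMS subject classifications:} 65K10, 90C26, 90C56, 65C35}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

Consider the problem of finding the global minimizer $x^*$ of a function
$\CE:\R^d\to\R$ that may be nonconvex and nonsmooth, and of which only point values are
available. Particle methods are widely used for this task, but few of them come with a
convergence theory. Consensus-based optimization (CBO), introduced in \cite{PTTM}, is one
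that does. Much of its theory concerns the mean-field equation that arises for infinitely
many particles and vanishing step size \cite{CCTT,FKR,FKRaniso}, and reaches the particle
system through approximation theorems \cite{HQ,GHV,BRV}. This paper shows that the mean
square convergence of the algorithm is easier to prove directly.

We first describe the method. Fix parameters $\alpha,\lambda,\sigma>0$, a step size
$\dt>0$ and a number of particles $N$. The initial positions $X^1_0,\dots,X^N_0$ are
drawn independently from a law $\rho_0$, and are updated by
\begin{equation}\label{eq:CBO}
  X^i_{k+1}=X^i_k-\lambda\,(X^i_k-m_k)\,\dt+\sigma D(X^i_k-m_k)\,\Delta W^i_k .
\end{equation}
The vectors $\Delta W^i_k\sim\mathcal N(0,\dt\,I_d)$ are independent of each other and of
the initial positions. The consensus point $m_k:=x_\alpha(\emp k)$ is computed from the
empirical measure $\emp k:=\frac1N\sum_{i=1}^N\delta_{X^i_k}$ through
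\[
  x_\alpha(\varrho):=\frac{\int x\,e^{-\alpha\CE(x)}\,\mathrm d\varrho(x)}
                          {\int e^{-\alpha\CE(x)}\,\mathrm d\varrho(x)} .
\]
The noise is either isotropic, $D(y)=|y|\,I_d$, as in \cite{PTTM}, or anisotropic,
$D(y)=\diag(y)$, as in \cite{CJLZ}. We put $\kappa=d$ in the first case and $\kappa=1$ in
the second. In both cases $D(y)$ is diagonal and
\begin{equation}\label{eq:D}
  D_{jj}(y)^2\ge y_j^2\quad\text{for all }j,
  \qquad \sum_{j=1}^d D_{jj}(y)^2=\kappa\,|y|^2 .
\end{equation}

\subsection{Contributions and main result}

Our contribution is an elementary proof of the following theorem. In it,
$\CV(\rho_0):=\frac12\int|x-x^*|^2\,\mathrm d\rho_0(x)$.

\begin{theorem}\label{thm:main}
Let $\CE$ satisfy Assumptions~\ref{ass:growth} and~\ref{ass:sep}, and let
$\rho_0\in\CP_4(\R^d)$ with $x^*\in\supp\rho_0$. Let $\lambda,\sigma>0$ be such that
$\gamma:=2\lambda-\kappa\sigma^2>0$, and let $T>0$. There is $\alpha_0>0$, independent of
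$N$ and $\dt$, with the following property. For all $\alpha\ge\alpha_0$, $N\ge1$,
$0<\dt\le1$, all $K\in\mathbb N$ with $K\dt\le T$ and all $i\in\{1,\dots,N\}$,
\begin{equation}\label{eq:main}
  \bbE\,|X^i_K-x^*|^2\le C\,\dt+C\,N^{-1}+4\,\CV(\rho_0)\,e^{-\gamma K\dt}.
\end{equation}
The constant $C$ is independent of $N$, $\dt$ and $K$. If $\CE$ grows quadratically, it
is also independent of $\alpha$.
\end{theorem}

\begin{corollary}
In the setting of Theorem~\ref{thm:main}, let $\varepsilon_{\rm total}>0$. Take $T>1$
with $4\CV(\rho_0)e^{-\gamma(T-1)}\le\varepsilon_{\rm total}/2$, then
$\alpha\ge\alpha_0$, and then $N$ and $\dt\le1$ with
$C(\dt+N^{-1})\le\varepsilon_{\rm total}/2$. After $K=\lfloor T/\dt\rfloor$ steps,
$\bbE|X^i_K-x^*|^2\le\varepsilon_{\rm total}$ for every $i$.
\end{corollary}

The corollary is immediate from \eqref{eq:main}, since $T-1\le K\dt\le T$.

Theorem~\ref{thm:main} contains the main result of Bonandin, Riedl and Veneruso
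\cite[Theorem~1.1]{BRV}. They assume $\rho_0\in\CP_q(\R^d)$ for some $q\ge4$, and obtain
\eqref{eq:main} for $T=K\dt$ with $N^{-\min\{1,(q-2)/4\}}$ in place of $N^{-1}$ and
$(1-\vartheta)\gamma$, $\vartheta\in(0,1)$, in place of $\gamma$. Both replacements
enlarge the right-hand side. Their hypotheses on $\CE$ imply ours
(Remark~\ref{rem:ass}), and the constants are compared in Remark~\ref{rem:const}.

No result from the CBO literature is used in our proof, but several of its ideas are. The
relation to earlier work is as follows.
\begin{itemize}
\item The proof in \cite{BRV}, whose strategy is also followed in \cite{BRV2},
interpolates \eqref{eq:CBO} in time and couples it to independent copies of a
McKean--Vlasov process. From \cite{GHV} it takes the well-posedness of that process, a
Wasserstein stability estimate for $x_\alpha$, a sampling estimate for $x_\alpha$ and a
bound on large excursions. It then applies the theorem on global convergence in
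mean-field law, which goes back to \cite{FKR,FKRaniso}. We need none of these five
results.

\item Fornasier, Klock and Riedl \cite{FKR,FKRaniso} found the mechanism on which we
rely, in the setting of the mean-field equation. One follows the squared distance to
$x^*$, controls the consensus point by a quantitative Laplace principle, and bounds the
mass near $x^*$ from below by testing with a bump function; see also \cite{FRRS} for
another choice of bump. We apply this mechanism to the random measures $\emp k$
themselves. What makes this possible is the pathwise inequality \eqref{eq:key}. In
addition, a cosine bump reduces the case distinctions in the mass bound of
\cite{FKR,FKRaniso} to completing a square.

\item The empirical measure solves the weak form of the mean-field equation up to a small
martingale. This classical observation was used for continuous-time CBO by Huang and Qiu
\cite{HQ} to identify the limit $N\to\infty$. We use a time-discrete version for just two
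test functions and take no limit. The growth bound for $x_\alpha$ and the moment bound
that follows from it are of the kind proved in \cite{CCTT,GHV}.

\item Other direct analyses of discrete schemes make further assumptions. The results of
\cite{HJK,HHK} require a noise common to all particles and well-prepared initial data.
Closer to our approach, \cite{BM,BFMR} apply the quantitative Laplace principle to the
particles, but assume that some particles lie near $x^*$, surely or with some
probability. Here that property is proved. The works \cite{BDP,FHKM} treat modified
algorithms whose noise does not vanish at consensus.
\end{itemize}

\subsection{Organization}

Section~\ref{sec:discussion} states the assumptions and deduces Theorem~\ref{thm:main}
from an intermediate estimate, Theorem~\ref{thm:aux}. That estimate is proved in
Section~\ref{sec:proof}. The appendix lists the constants in the order in which they are
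chosen.

\subsection{Notation}

We write $|\cdot|$ for the Euclidean norm, $u_+:=\max\{u,0\}$, $t_k:=k\dt$ and
$Q_r:=(-r,r)^d$. The set $\CP_q(\R^d)$ consists of the probability measures with finite
$q$-th moment, and $\pair g\varrho:=\int g(x)\,\mathrm d\varrho(x)$. The $\sigma$-algebra
generated by the particles up to step $k$ is $\CF_k$. Only indices $k$ with $t_k\le T$
are considered.

The letter $c$ denotes positive constants that may change from line to line. They may
depend on $\CE,d,\kappa,\lambda,\sigma,\rho_0,T$ and on the test functions and auxiliary
parameters fixed in the statement at hand, but \emph{never on $\alpha$, $N$, $\dt$ or
$k$}. The letter $C$ denotes constants of the form $e^{cb^2}$, where $b\ge1$ is defined
in \eqref{eq:b}. Sums and products of $c$, $b$ and $C$ are again bounded by a constant of
this form.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Discussion of the main result}\label{sec:discussion}

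\subsection{Assumptions}

Throughout, $\CE$ is continuous and attains its infimum $\underline\CE$ at $x^*$.

\begin{assumption}\label{ass:growth}
Either $\CE$ is bounded, or it grows quadratically, meaning that for some $\Lambda\ge1$
\[
  \Lambda^{-1}|x-x^*|^2-\Lambda\le\CE(x)-\underline\CE\le\Lambda\,(1+|x-x^*|^2)
  \qquad\text{for all }x\in\R^d .
\]
\end{assumption}

\begin{assumption}\label{ass:sep}
For every $u>0$ we have $\inf_{|x-x^*|\ge u}\CE(x)>\underline\CE$.
\end{assumption}

According to the two cases of Assumption~\ref{ass:growth}, we set
\begin{equation}\label{eq:b}
  b:=\begin{cases}
       e^{\alpha(\sup\CE-\underline\CE)}&\text{if $\CE$ is bounded},\\
       2\Lambda^2&\text{if $\CE$ grows quadratically}.
     \end{cases}
\end{equation}

\begin{remark}[Comparison with the assumptions of \cite{BRV}]\label{rem:ass}
Assumption~2.1 of \cite{BRV} requires that $\CE(x)-\underline\CE\le c_u(1+|x|^2)$, and
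that either $\CE$ is bounded or $\CE(x)-\underline\CE\ge c_l|x|^2$ for
$|x|\ge\tilde c_l$. In the latter case $|x^*|\le\tilde c_l$, and
$\CE(x)-\underline\CE\ge c_l(|x|^2-\tilde c_l^{\,2})$ for all $x$. Since
\[
  \tfrac12|x-x^*|^2-|x^*|^2\le|x|^2\le2|x-x^*|^2+2|x^*|^2,
\]
Assumption~\ref{ass:growth} holds with $\Lambda$ depending only on $c_u,c_l,\tilde c_l$.

Assumption~2.2 of \cite{BRV} requires, for positive $\eta,\nu,R_0,\CE_\infty$, that
$\|x-x^*\|\le\eta^{-1}(\CE(x)-\underline\CE)^\nu$ if $\|x-x^*\|\le R_0$, and that
$\CE(x)-\underline\CE>\CE_\infty$ otherwise. Here $\|\cdot\|$ is the Euclidean or the
maximum norm. In either case $|x-x^*|\ge u$ implies
$\CE(x)-\underline\CE\ge\min\{\CE_\infty,(\eta u/\sqrt d)^{1/\nu}\}$, which gives
Assumption~\ref{ass:sep}. The local Lipschitz condition imposed in \cite{BRV} is not
needed.
\end{remark}

\subsection{Proof of the main result Theorem~\ref{thm:main}}

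The estimate that our argument produces is the following.

\begin{theorem}\label{thm:aux}
Under the hypotheses of Theorem~\ref{thm:main}, fix $a\in[0,\gamma)$ and $\zeta>0$. There
is $\alpha_0>0$ such that for all $\alpha\ge\alpha_0$, $N\ge1$, $0<\dt\le1$, all $k$ with
$t_k\le T$ and all $i$,
\[
  e^{at_k}\,\bbE\,|X^i_k-x^*|^2\le2\CV(\rho_0)+\zeta+C\big(\dt^{1/2}+N^{-1/2}\big).
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $\CV=\CV(\rho_0)$. If $\CV=0$, all particles start at $x^*$ and stay there.
Otherwise apply Theorem~\ref{thm:aux} with $a=(\gamma-\frac1{4T})_+$ and $\zeta=\CV/2$.
Young's inequality $Cu\le\CV/4+C^2u^2/\CV$, used for $u=\dt^{1/2}$ and $u=N^{-1/2}$, gives
\[
  \bbE\,|X^i_K-x^*|^2\le e^{-at_K}\Big(3\CV+\frac{C^2}{\CV}\big(\dt+N^{-1}\big)\Big).
\]
Now use $e^{-at_K}\le e^{1/4}e^{-\gamma t_K}\le\frac43e^{-\gamma t_K}$ on the first term
and $e^{-at_K}\le1$ on the second. This is \eqref{eq:main}. The constant depends on
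$\alpha$ only through $b$, and $b$ is independent of $\alpha$ if $\CE$ grows
quadratically.
\end{proof}

\begin{remark}[Constants]\label{rem:const}
The constant in \eqref{eq:main} is $e^{cb^2}$, and $c$ may depend on the dimension. After
increasing $\alpha_0$ so that $\alpha_0\ge c$, it can be replaced by $e^{\alpha b^2}$,
which involves only $\alpha$ and the bounds in Assumption~\ref{ass:growth}. So the
theorem also holds with a constant that depends on no more than the quantities listed for
the constants of \cite{BRV}. This moves the dependence on the dimension into $\alpha_0$
and does not remove it.
\end{remark}

\begin{remark}[Exponents]
The last term of \eqref{eq:main} carries the factor $4\CV(\rho_0)$, which is twice the
initial error. In \cite{BRV} this factor two pays for the inequality
$|x+y|^2\le2|x|^2+2|y|^2$, and here it pays for Young's inequality. With other exponents
in Young's inequality, the same proof gives \eqref{eq:main} with $\dt^n+N^{-n}$ for any
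$n\ge1$ and a constant depending on $n$. The exponents in a bound of this shape are
therefore not sharp orders of approximation. The distance between the particle
trajectories and the mean-field trajectories, estimated in \cite[Theorem~2.4]{BRV}, is a
separate question. We neither use nor reprove that estimate.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof of Theorem~\ref{thm:aux}}\label{sec:proof}

The scheme commutes with translations and is unchanged when a constant is added to $\CE$.
We therefore assume that $x^*=0$ and $\underline\CE=0$. For a fixed $m\in\R^d$, define
\[
  L_mg(x):=-\lambda\,(x-m)\cdot\nabla g(x)
           +\frac{\sigma^2}2\sum_{j=1}^dD_{jj}(x-m)^2\,\partial_j^2g(x).
\]
Lemma~\ref{lem:cons} shows that the consensus point is small as long as the second moment
is bounded and some mass lies near the origin. Lemmas~\ref{lem:gen} and~\ref{lem:weak}
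show that these two properties persist, up to a small error, as long as the consensus
point is small. Gr\"onwall's inequality joins the two implications.

\begin{lemma}\label{lem:cons}
For all $\alpha>0$ and $\varrho\in\CP_2(\R^d)$,
\begin{equation}\label{eq:growth}
  |x_\alpha(\varrho)|^2\le b\,\big(1+\pair{|x|^2}\varrho\big).
\end{equation}
Moreover, for every $\varepsilon>0$ there are $r,\delta>0$, independent of $\alpha$ and
$\varrho$, such that
\begin{equation}\label{eq:laplace}
  |x_\alpha(\varrho)|^2\le\frac\varepsilon2
     +e^{-\alpha\delta}\,\frac{\pair{|x|^2}\varrho}{\varrho(Q_r)}
  \qquad\text{whenever }\varrho(Q_r)>0 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\mu$ be the probability measure with density
$w=e^{-\alpha\CE}/\pair{e^{-\alpha\CE}}\varrho$ with respect to $\varrho$. By Jensen's
inequality, $|x_\alpha(\varrho)|^2\le\pair{|x|^2}\mu$.

If $\CE$ is bounded, then $w\le b$, and \eqref{eq:growth} follows. If $\CE$ grows
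quadratically, put $\theta=\pair\CE\varrho$. Integrating
$(\CE-\theta)(e^{-\alpha\CE}-e^{-\alpha\theta})\le0$ against $\varrho$ gives
$\pair\CE\mu\le\theta$. By Assumption~\ref{ass:growth},
$\pair{|x|^2}\mu\le\Lambda^2+\Lambda\theta\le\Lambda^2(2+\pair{|x|^2}\varrho)$, and
\eqref{eq:growth} follows again.

By Assumption~\ref{ass:sep} there is $\delta>0$ with $\CE\ge2\delta$ on
$\{|x|^2\ge\varepsilon/2\}$. By continuity there is $r>0$ with $\CE\le\delta$ on $Q_r$.
Then $\pair{e^{-\alpha\CE}}\varrho\ge e^{-\alpha\delta}\varrho(Q_r)$, so that
$w\le e^{-\alpha\delta}/\varrho(Q_r)$ on $\{|x|^2\ge\varepsilon/2\}$. Splitting
$\pair{|x|^2}\mu$ over this set and its complement proves \eqref{eq:laplace}.
\end{proof}

\begin{lemma}\label{lem:gen}
Let $a<\gamma$ and $r>0$. Put $\omega=\pi/(2r)$, and let
$\phi(x)=\prod_{j=1}^d\cos^4(\omega x_j)$ for $x\in Q_r$ and $\phi(x)=0$ otherwise. Then
$\phi$ is of class $\mathcal C^3$, and there are $c_a,p>0$ such that for all
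$x,m\in\R^d$
\begin{equation}\label{eq:gen}
  (a+L_m)|x|^2\le c_a|m|^2
  \qquad\text{and}\qquad
  L_m\phi(x)\ge-p\,(1+|m|^2)\,\phi(x).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:D},
$L_m|x|^2=-\gamma|x|^2+2(\lambda-\kappa\sigma^2)\,x\cdot m+\kappa\sigma^2|m|^2$. Young's
inequality gives the first bound with
$c_a=\kappa\sigma^2+(\lambda-\kappa\sigma^2)^2/(\gamma-a)$.

The zeros of $\cos^4$ have order four. Hence $\phi$ is $\mathcal C^3$, and both sides of
the second bound vanish outside $Q_r$. For $x\in Q_r$ put $y=x-m$ and
$\tau_j=\omega\tan(\omega x_j)$. Then $\partial_j\phi=-4\tau_j\phi$ and
$\partial_j^2\phi=(12\tau_j^2-4\omega^2)\phi$. Using \eqref{eq:D} and completing the
square in $y_j\tau_j$, we find
\[
  \frac{L_m\phi}{\phi}
  \ge\sum_{j=1}^d\big(4\lambda\,y_j\tau_j+6\sigma^2y_j^2\tau_j^2\big)
      -2\kappa\sigma^2\omega^2|y|^2
  \ge-\frac{2d\lambda^2}{3\sigma^2}-2\kappa\sigma^2\omega^2|y|^2 .
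\]
As $|y|^2\le2dr^2+2|m|^2$, we may take
$p=2d\lambda^2/(3\sigma^2)+\pi^2\kappa\sigma^2(d+r^{-2})$.
\end{proof}

The next lemma is a discrete form of Dynkin's formula for averages over the particles.

\begin{lemma}\label{lem:weak}
Let $\beta\ge0$, and let $g\in\mathcal C^3(\R^d)$ have bounded derivatives of orders two
and three. For all $\alpha>0$, $N\ge1$, $0<\dt\le1$ and $t_k\le T$,
\begin{equation}\label{eq:weak}
  e^{\beta t_k}\pair g{\emp k}
  =\pair g{\rho_0}+\dt\sum_{l<k}e^{\beta t_l}\pair{(\beta+L_{m_l})g}{\emp l}+R_k,
\end{equation}
where $\bbE|R_k|\le C(\dt^{1/2}+N^{-1/2})$.
\end{lemma}

\begin{proof}
\emph{One step of one particle.} Fix $x,m\in\R^d$, and put $y=x-m$ and
$H=H(x,m)=1+|x|^4+|m|^4$. The increment $\xi=-\lambda y\,\dt+\sigma D(y)\Delta W$, where
$\Delta W\sim\mathcal N(0,\dt\,I_d)$, satisfies
\[
  \bbE\,\xi=-\lambda y\,\dt,\qquad
  \bbE\,\xi\xi^\top=\sigma^2D(y)^2\dt+\lambda^2yy^\top\dt^2,\qquad
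  \bbE|\xi|^n\le c\,\dt^{n/2}|y|^n\quad(n=2,3,4).
\]
Taylor's formula thus gives
$|\bbE g(x+\xi)-g(x)-\dt\,L_mg(x)|\le c\,(\dt^2|y|^2+\bbE|\xi|^3)\le c\,\dt^{3/2}H$.
The Hessian of $g$ is bounded, so $|\nabla g(x)|\le c(1+|x|)$, $|g(x)|\le c(1+|x|^2)$ and
$|L_mg(x)|\le cH$. Since $|e^{\beta\dt}-1-\beta\dt|\le c\,\dt^2$, it follows that
\begin{equation}\label{eq:bias}
  \big|e^{\beta\dt}\,\bbE g(x+\xi)-g(x)-\dt\,(\beta+L_m)g(x)\big|\le c\,\dt^{3/2}H .
\end{equation}
Expanding only to first order, we also get
\begin{align}
  \Var g(x+\xi)&\le\bbE|g(x+\xi)-g(x)|^2
     \le c\,\bbE\big[(1+|x|^2)|\xi|^2+|\xi|^4\big]\le c\,\dt\,H,\label{eq:var}\\
  \bbE|x+\xi|^4-|x|^4&\le4|x|^2\,x\cdot\bbE\xi+c\,\bbE\big[|x|^2|\xi|^2+|\xi|^4\big]
     \le c\,\dt\,H.\label{eq:four}
\end{align}
Conditionally on $\CF_l$, the particles move independently in the next step, and these
bounds apply to particle $i$ with $(x,m)=(X^i_l,m_l)$.

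\emph{Fourth moments.} Let $H_l=\pair{H(\cdot,m_l)}{\emp l}$ and
$u_l=\bbE\pair{1+|x|^4}{\emp l}$. By \eqref{eq:growth} and Jensen's inequality,
$\bbE H_l\le3b^2u_l$. Hence \eqref{eq:four} gives $u_{l+1}\le(1+cb^2\dt)u_l$, and so
$\bbE H_l\le3b^2e^{cb^2T}u_0\le C$.

\emph{Summation.} Put $G_l=e^{\beta t_l}\pair g{\emp l}$. By telescoping,
$R_k=B_k+M_k$ with
\begin{align*}
  B_k&=\sum_{l<k}\Big(\bbE[G_{l+1}\mid\CF_l]-G_l
        -\dt\,e^{\beta t_l}\pair{(\beta+L_{m_l})g}{\emp l}\Big),\\
  M_k&=\big(G_0-\pair g{\rho_0}\big)+\sum_{l<k}\big(G_{l+1}-\bbE[G_{l+1}\mid\CF_l]\big).
\end{align*}
By \eqref{eq:bias}, $\bbE|B_k|\le c\,\dt^{3/2}\sum_{l<k}\bbE H_l\le C\dt^{1/2}$. The
terms of $M_k$ are martingale differences, hence orthogonal in $L^2$. The first is an
average of $N$ independent centered variables, and so is the term with index $l$
conditionally on $\CF_l$. By \eqref{eq:var},
\[
  \bbE M_k^2\le\frac1N\Big(\pair{g^2}{\rho_0}+c\,\dt\sum_{l<k}\bbE H_l\Big)\le\frac CN .
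\]
The Cauchy--Schwarz inequality gives $\bbE|M_k|\le CN^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:aux}]
Choose $\varepsilon\in(0,1]$ with $c_aTe^{aT}\varepsilon\le\zeta$. Take $r,\delta$ from
Lemma~\ref{lem:cons}, and then $\phi,p$ from Lemma~\ref{lem:gen}. Put
$v=2\CV(\rho_0)+\zeta$ and $s=\pair\phi{\rho_0}$. We have $s>0$ because
$0\in\supp\rho_0$. None of these quantities depends on $\alpha$, $N$ or $\dt$. Define
$\alpha_0>0$ by
\begin{equation}\label{eq:alpha0}
  e^{-\alpha_0\delta}\,e^{2pT}\,\frac{2v+s}{s}=\frac\varepsilon2,
\end{equation}
and let $\alpha\ge\alpha_0$.

Apply Lemma~\ref{lem:weak} to $(g,\beta)=(|x|^2,a)$ and to $(g,\beta)=(\phi,2p)$, and
call the remainders $R_k$ and $R_k'$. We collect all errors up to step $k$ in the random
variable
\[
  Z_k:=\dt\sum_{l<k}\big(|m_l|^2-\varepsilon\big)_++|R_k|+|R_k'| .
\]
Since $0\le\phi\le1$ and $\varepsilon\le1$, the bounds \eqref{eq:gen} imply
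\[
  (a+L_m)|x|^2\le c_a\varepsilon+c_a(|m|^2-\varepsilon)_+,\qquad
  (2p+L_m)\phi\ge p\,(1-|m|^2)\,\phi\ge-p\,(|m|^2-\varepsilon)_+ .
\]
Insert them into \eqref{eq:weak}, and note that $\emp k(Q_r)\ge\pair\phi{\emp k}$. With
$c_1=\max\{1,c_ae^{aT},pe^{2pT}\}$ we obtain
\begin{equation}\label{eq:two}
  \pair{|x|^2}{\emp k}\le e^{at_k}\pair{|x|^2}{\emp k}\le v+c_1Z_k,
  \qquad
  e^{2pT}\,\emp k(Q_r)\ge s-c_1Z_k .
\end{equation}
For each outcome, one of two cases occurs.
\begin{itemize}
\item If $c_1Z_k\le s/2$, then \eqref{eq:two} gives $\emp k(Q_r)>0$ and
$\pair{|x|^2}{\emp k}/\emp k(Q_r)\le e^{2pT}(2v+s)/s$. By \eqref{eq:laplace} and
\eqref{eq:alpha0}, $|m_k|^2\le\varepsilon$.
\item If $c_1Z_k>s/2$, then \eqref{eq:growth} and \eqref{eq:two} give
$|m_k|^2\le b\,(1+v+c_1Z_k)\le b\,\big(\tfrac{2(1+v)}s+1\big)c_1Z_k$.
\end{itemize}
In both cases
\begin{equation}\label{eq:key}
  \big(|m_k|^2-\varepsilon\big)_+\le c\,b\,Z_k .
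\end{equation}
Substituting \eqref{eq:key} into the definition of $Z_k$ and taking expectations yields
\[
  \bbE Z_k\le c\,b\,\dt\sum_{l<k}\bbE Z_l+C\big(\dt^{1/2}+N^{-1/2}\big).
\]
By induction on $k$, which is the discrete Gr\"onwall inequality,
$\bbE Z_k\le(1+cb\dt)^k\,C(\dt^{1/2}+N^{-1/2})$, and $(1+cb\dt)^k\le e^{cbT}\le C$.
Finally, the particles are exchangeable, so $\bbE|X^i_k|^2=\bbE\pair{|x|^2}{\emp k}$.
Taking expectations in $e^{at_k}\pair{|x|^2}{\emp k}\le v+c_1Z_k$ completes the proof.
\end{proof}

\begin{remark}
The main obstacle in coupling proofs is that $\varrho\mapsto x_\alpha(\varrho)$ is not
globally Lipschitz. It does not arise here, because $m_k$ is compared only with $x^*$ and
never with a second consensus point. The excess $(|m_k|^2-\varepsilon)_+$ vanishes when
$Z_k$ is below a fixed threshold, and it grows at most linearly in $Z_k$. These two facts
give the linear bound \eqref{eq:key} with no regularity of $x_\alpha$ at all.
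\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}

We have proved the strong global convergence theorem of \cite{BRV} for isotropic and
anisotropic CBO, under weaker assumptions on the objective, by working only with the
iterates of the algorithm. The tools are Taylor's formula, the orthogonality of
martingale differences and the discrete Gr\"onwall inequality. As in \cite{BRV}, the
result concerns a finite time horizon, and both $\alpha_0$ and $C$ depend on that horizon.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\appendix
\section{Constants appearing in the proof}

Each row depends only on the rows above it and on
$\CE,d,\kappa,\lambda,\sigma,\rho_0,T$, except that the last row also depends on $\alpha$
when $\CE$ is bounded. No row depends on $N$ or $\dt$.

\begin{center}
\renewcommand{\arraystretch}{1.2}
\small
\begin{tabular}{|l|l|l|}
\hline
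\textbf{Constant}&\textbf{Role}&\textbf{Fixed in}\\\hline
$a,\zeta$&decay rate and tolerance&proof of Theorem~\ref{thm:main}\\\hline
$c_a$&effect of $m_k$ on the second moment&Lemma~\ref{lem:gen}\\\hline
$\varepsilon$&target bound for $|m_k|^2$&proof of Theorem~\ref{thm:aux}\\\hline
$\delta,r$&energy gap and size of the cube&Lemma~\ref{lem:cons}\\\hline
$p$&rate of loss of mass near $x^*$&Lemma~\ref{lem:gen}\\\hline
$v,s,c_1$&constants in \eqref{eq:two}&proof of Theorem~\ref{thm:aux}\\\hline
$\alpha_0$&threshold for $\alpha$&\eqref{eq:alpha0}\\\hline
$b$, $C=e^{cb^2}$&growth of $x_\alpha$ and error constant&\eqref{eq:b}\\\hline
\end{tabular}
\end{center}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\end{document}
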